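# STABLE MINIMIZERS OF PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: STATIONARITY, RELAXATION, AND SHARP VERTICES

Claude

*Autonomous unpublished manuscript*

We study when a local minimizer of a program with vertical complementarity constraints moves continuously under all small $C^2$ perturbations of the objective and the constraints. No constraint qualification is assumed. Call the minimizer a sharp vertex if the objective grows at least linearly on the feasible set and the active gradients span the space. At any other minimizer, a continuous branch of local minimizers exists if and only if the relaxed nonlinear program satisfies Kojima's conditions and none of its multipliers vanishes on an entire degenerate complementarity constraint. In particular, the existence of such a branch forces strong stationarity. For branches that remain optimal on a fixed ball, we give a characterization which covers sharp vertices as well.

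*Key words.* Complementarity constraints, strong stationarity, stability, relaxed program, upper level strict complementarity, exact penalty function.

**1. Introduction.** A solution of an optimization model with uncertain data is of little use unless it can be followed when the data change. For nonlinear programs the basic results are due to Robinson (1980) and Kojima (1980). We consider this question for the program

$$
\begin{aligned}
\text{MPCC}\qquad \min\ & f(z)\\
\text{s.t. }\ & \min\{F_{k1}(z),\dots,F_{kl}(z)\}=0,\quad k=1,\dots,m,\\
& g(z)\le 0,\quad h(z)=0 .
\end{aligned}
$$

Scheel and Scholtes (2000) proved that a local minimizer is strongly stationary under the strict Mangasarian-Fromovitz constraint qualification (SMFCQ), and asked whether this assumption can be substantially weakened. They also obtained a continuous branch of minimizers from linear independence of the active gradients (LICQ), upper level strict complementarity (ULSC), and a second order condition.

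We show that the two subjects are tied together. Apart from the sharp vertices defined below, the existence of a continuous branch of local minimizers for all small $C^2$ perturbations implies strong stationarity, without any constraint qualification. In fact, the minimizer must then satisfy Kojima's conditions for the relaxed program, in which the degenerate complementarity constraints are replaced by inequalities, and the perturbed solutions of that program must be complementary of their own accord (Theorem 7). The combinatorial structure of an MPCC can thus affect a stable minimizer only at a sharp vertex. Theorem 11 describes exactly how it does so.

Earlier extensions of the stationarity theorem impose conditions on the constraints; cf. Pang and Fukushima (1999), Flegel and Kanzow (2005), and Benko and Gfrerer (2017). Sufficient conditions for stability can be found in Guo et al. (2012). Strongly stable C-stationary points were characterized by Jongen et al. (2012) under LICQ, and by Hernández Escobar and Rückmann (2021) under a condition of Mangasarian-Fromovitz type. Their concept requires uniqueness among all nearby stationary points, which can fail at a stable minimizer (Example 9). The characterizations of stable minimizers by Levy et al. (2000) and Mordukhovich et al. (2015) presuppose a constraint qualification and prox-regularity. Neither is available here.

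Section 2 derives strong stationarity from the existence of a branch. Section 3 contains the reduction to the relaxed program, and Section 4 includes sharp vertices. We first fix our terminology.

Let the origin be feasible, and let the data be $C^2$ on a closed ball $B_0\subset\mathbb R^n$ around it. We take $B_0$ so small that the inactive functions can be discarded, and list the active functions $F_{ki},-g_r,h_s$ as $G_1,\dots,G_N$. The index set $E$ collects the functions $h_s$ and those $F_{ki}$ which are the only active function in their constraint. Every other complementarity constraint is degenerate and gives a *row* $R_k$ of at least two indices. With

$$D=\{s\in\mathbb R^N\mid s\ge0,\ s_E=0,\ \min_{i\in R_k}s_i=0\text{ for every row }R_k\},$$

a pair $P=(f,G)$ stands for the program $\min f(z)$ s.t. $G(z)\in D$. Its *relaxed program* is

$$\text{RNLP}(P)\qquad \min f(z)\quad\text{s.t.}\quad G_E(z)=0,\quad G_i(z)\ge0\ \ (i\notin E).$$

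Distances between programs are measured in the norm of $C^2(B_0)$. The given program is $\bar P=(\bar f,\bar G)$. We write $c$ for the gradient of $\bar f$ and $A$ for the Jacobian of $\bar G$ at the origin, and put

$$W(\lambda)=\nabla^2\bar f(0)-\sum_i\lambda_i\nabla^2\bar G_i(0),\qquad S(\lambda)=E\cup\operatorname{supp}\lambda .$$

The origin is *strongly stationary* if the multiplier set of RNLP$(\bar P)$,

$$\Lambda=\{\lambda\mid A^\top\lambda=c,\ \lambda_i\ge0\text{ for }i\notin E\},$$

is nonempty.

We call the origin a *persistent minimizer* if there are a neighbourhood $\mathcal U$ of $\bar P$ and a continuous map $z:\mathcal U\to\operatorname{int}B_0$ such that $z(\bar P)=0$ and $z(P)$ is a local minimizer of $P$. It is a *stable minimizer* if, in addition, there is a closed ball $B\subset B_0$ around the origin on which $z(P)$ is the unique global minimizer of $P$ for all $P\in\mathcal U$. Neither concept excludes other local minimizers nearby.

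The origin is *sharp* if $\bar f(z)\ge\bar f(0)+\gamma\|z\|$ for some $\gamma>0$ and all feasible $z$ near it. It is a *sharp vertex* if it is sharp and $\operatorname{rank}A=n$.

A *pattern* is an index set $I\supset E$ which meets every row. The pattern of $s\in D$ is its zero set, and the pattern of a feasible point $x$ is that of $G(x)$. We put

$$E(I)=E\cup\{i\mid I\cap R_k=\{i\}\text{ for some }k\},\qquad I^+=I\setminus E(I).$$

Deleting the functions outside $I$ turns $P$ into an MPCC $P_I$ with equations $E(I)$. The multiplier set for $\bar P_I$ is

$$\Lambda_I=\{\lambda\mid A^\top\lambda=c,\ \operatorname{supp}\lambda\subset I,\ \lambda_i\ge0\text{ for }i\in I^+\}.$$

**2. Stationarity of persistent minimizers.** In this section the origin is a persistent minimizer with branch $z(\cdot)$. We probe the branch at nearby programs for which LICQ holds. The deformations used are modelled on the singularities of one-parameter families classified by Jongen et al. (1986).

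**2.1. Regular points.** Let $x$ be a feasible point of $P$ with pattern $I$ at which LICQ holds. If $x$ is a critical point of $f$ on the manifold $\{G_I=0\}$, it has a unique multiplier $\lambda$ supported in $I$. The *reduced Hessian* is the restriction of $\nabla^2(f-\lambda^\top G)(x)$ to $\ker\nabla G_I(x)$. Every local minimizer with LICQ is such a critical point, and by Scheel and Scholtes (2000, Theorem 2) it satisfies

$$\lambda_i\ge0,\qquad i\in I^+. \tag{1}$$

We call a critical point with LICQ *regular* if the inequalities (1) are strict. It is *nondegenerate* if, moreover, the reduced Hessian is positive definite. Two standard facts will be used.

(F1) Let $x$ be a critical point with LICQ, pattern $I$ and multiplier $\lambda$, and let $P'=(f',G')$ be close to $P$. Any local minimizer of $P'$ close to $x$ satisfies LICQ and has a multiplier close to $\lambda$. Its pattern therefore lies between $E(I)\cup\operatorname{supp}\lambda$ and $I$. If the reduced Hessian at $x$ is positive definite, then, in a fixed neighbourhood of $x$, the function $f'$ has exactly one critical point on $\{G'_I=0\}$, and attains its minimum there. This follows from the implicit function theorem.

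(F2) The programs with polynomial data for which $z(P)$ is nondegenerate are dense near $\bar P$; cf. Spingarn and Rockafellar (1979). Indeed, approximate the data by polynomials. For each $I$ apply Sard's theorem to $G_I$ and to
$$(x,\lambda_I)\mapsto\big(G_I(x),\nabla(f-\lambda_I^\top G_I)(x)\big),$$
and note that the latter map takes the hyperplanes $\lambda_i=0$ to null sets. After almost any addition of constants to $G$ and of a linear function to $f$, LICQ holds everywhere, and all critical points have nonsingular reduced Hessians and no zero multiplier in $I$.

LEMMA 1. *Let $P_t$, $0\le t\le1$, be a continuous path in $\mathcal U$, and let $x=z(P_0)$. If $x$ is a nondegenerate point of $P_t$ with the same pattern for all $t<1$, then $z(P_1)=x$.*

PROOF. The set of $t\in[0,1)$ with $z(P_t)=x$ is closed in $[0,1)$ by continuity and open by (F1). Hence it is all of $[0,1)$, and continuity gives the claim. □

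LEMMA 2. *There are an open convex neighbourhood $\mathcal V$ of $\bar P$ and numbers $\alpha,C_0>0$ such that the following hold whenever $P\in\mathcal V$ and $z(P)$ is regular.*

(1) *The eigenvalues of the reduced Hessian are at least $\alpha$.*

(2) *The multiplier satisfies $\|\lambda\|\le C_0$.*

PROOF. Let $\mathcal V$ be an open ball around $\bar P$ whose double lies in $\mathcal U$. Write $x=z(P)$ and let $I$ be its pattern.

(1) By (F1) and (F2) we may assume that the data are polynomial and $x$ is nondegenerate. Suppose the least eigenvalue is $\beta<\alpha$, with unit eigenvector $u$. For $|\kappa|\le\alpha$ consider the objectives

$$f_t(z)=f(z)-\tfrac12t\beta\|z-x\|^2+t\kappa\,\big(u^\top(z-x)\big)^3 .$$

If $\alpha$ is small, the path $(f_t,G)$ stays in $\mathcal U$. By Lemma 1, $x$ is a local minimizer of $(f_1,G)$. Fix a smooth curve in $\{G_I=0\}$ through $x$ with tangent $u$. The first two derivatives of $f_1$ along this curve vanish at $x$, and so the third must vanish too. This cannot hold for two different values of $\kappa$.

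(2) Suppose $\|\lambda\|>C_0$ and put $\mu=\lambda/\|\lambda\|$. By part (1), $x$ is nondegenerate. For small $\tau$ let $\omega(\tau)$ be the value of $f$ at its critical point near $x$ on $\{G_I=\tau\mu_I\}$. Then $\omega$ is $C^2$ and $\omega'(0)=\|\lambda\|$. Adding $\kappa(\mu^\top G)^2$ to $f$ adds $\kappa\tau^2$ to $\omega$ and, for small $\kappa$, leaves $z(P)$ unchanged by Lemma 1. We may thus assume $\omega''(0)\ne0$.

Consider the constraints

$$G^t=G-t\,\frac{f-f(x)}{\|\lambda\|}\,\mu,\qquad 0\le t\le1 .$$

If $C_0$ is large, the path $(f,G^t)$ lies in the interior of $\mathcal U$. We have $\nabla G^t_I(x)=(\mathrm{Id}-t\mu_I\mu_I^\top)\nabla G_I(x)$. For $t<1$, therefore, LICQ holds with the same kernel and the multiplier is $\lambda/(1-t)$. Up to a constant, the Lagrangian is $(f-\lambda^\top G)/(1-t)$. So $x$ remains nondegenerate, and Lemma 1 gives $z(f,G^1)=x$.

For small $\sigma$ let $x'=z(f,G^1-\sigma\mu)$, with pattern $I'$. Then $x'$ is close to $x$ and $E(I)\subset I'\subset I$. By the Fritz John condition for the active equations, $\nabla f(x')$ and the gradients $\nabla G^1_i(x')$, $i\in I'$, are linearly dependent. The same is then true with $G$ in place of $G^1$. Since the gradients of $G_I$ are independent, it follows that

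$$\nabla f(x')=\sum_{i\in I'}\lambda_i'\nabla G_i(x')$$

with $\lambda'$ close to $\lambda$. Hence $I'=I$, and $x'$ is the critical point of $f$ on $\{G_I=\tau\mu_I\}$ for a small $\tau$ with

$$\sigma=\tau-\frac{\omega(\tau)-\omega(0)}{\|\lambda\|}=-\frac{\omega''(0)}{2\|\lambda\|}\tau^2+o(\tau^2).$$

This is impossible if $\sigma$ has the sign of $\omega''(0)$. □

By part (1), the proof of Lemma 1 applies to paths in $\mathcal V$ with "regular" in place of "nondegenerate". We use the lemma in this form from now on.

**2.2. Attained multipliers.** We call a pair $(I,\lambda)$, and also its pattern $I$, *attained* if there are programs $P^\nu\to\bar P$ for which $z(P^\nu)$ is regular with pattern $I$ and multipliers $\lambda^\nu\to\lambda$. In this case $|I|\le n$, $\lambda\in\Lambda_I$ and $\|\lambda\|\le C_0$.

There are finitely many patterns. By Lemma 2, every regular $z(P)$ with $P$ close to $\bar P$ therefore has an attained pattern. With (F2) we conclude that, for all $P=(f,G)$ close to $\bar P$,

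$$G_I(z(P))=0\quad\text{for some attained pattern }I. \tag{2}$$

The next lemma shows that attained pairs admit operations similar to those of the simplex method.

LEMMA 3. *Let $(I,\lambda)$ be attained.*

(1) *The pair $(I,\mu)$ is attained for every $\mu\in\Lambda_I$.*

(2) *If $j\in I^+$ and $\lambda_j=0$, then $(I\setminus\{j\},\lambda)$ is attained.*

(3) *If $|I|<n$, then $\lambda_i>0$ for all $i\in E(I)\setminus E$, and $(I\cup\{j\},\lambda)$ is attained for every $j\notin I$.*

PROOF. Let $P^\nu=(f,G)$ be a member of an attaining sequence with $\nu$ large, and let $x=z(P^\nu)$.

(1) Choose $\mu^\nu\to\mu$ supported in $I$ and positive on $I^+$. Add to $f$ the linear function $t(\mu^\nu-\lambda^\nu)^\top\nabla G(x)z$, $0\le t\le1$. It tends to zero with $\nu$ because $A^\top\mu=A^\top\lambda$. The point $x$ stays regular, and its multiplier moves to $\mu^\nu$. Now apply Lemma 1.

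(2) Consider $P_t=(f-tG_j,G)$. The $j$th multiplier at $x$ becomes $\lambda^\nu_j-t$, while the Lagrangian is unchanged. Lemma 1 gives $z(P_t)=x$ at $t=\lambda_j^\nu$. For slightly larger $t$, the point $x$ is still critical on $\{G_I=0\}$ but violates (1), so $z(P_t)\ne x$. By (F1), $z(P_t)$ has pattern $I\setminus\{j\}$ and is regular. Its multiplier is close to $\lambda^\nu$ with the $j$th entry set to zero. Since $\lambda_j^\nu\to0$, the claim follows.

(3) Let $j\notin I$. As $|I|<n$, there is an affine function $a$, tending to zero with $\nu$, such that $G_j(x)+a(x)=0$ and the gradients of $G_I$ and $G_j+a$ are independent at $x$. Lemma 1, applied to the path $G_j+ta$, shows that the branch stays at $x$. We refer to this step as *activating* $j$.

Suppose $I\cap R_k=\{i\}$. Replace $f$ by $f-\delta G_i$, where $\delta>0$ is small and independent of $\nu$. Regularity imposes no sign on the $i$th multiplier, so the branch stays at $x$. Now activate another index of $R_k$. Then (1) applies to $i$ and gives $\lambda_i^\nu\ge\delta$. This proves the first claim.

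For the second claim, return to $P^\nu$, activate $j$, and denote the new constraints again by $G$. Let $x_t=z(f+tG_j,G)$ for small $t>0$. Since $\lambda^\nu$ is positive on $I\setminus E$, the pattern of $x_t$ is $I$ or $I\cup\{j\}$. In the first case $x_t$ minimizes $f+tG_j$ on $\{G_I=0\}$ near $x$, by (F1), whereas $x$ minimizes $f$ there. Hence

$$f(x_t)+tG_j(x_t)\le f(x)\le f(x_t),$$

which contradicts $G_j(x_t)>0$. The pattern is thus $I\cup\{j\}$, and (F1) gives $x_t=x$. This point is regular, with $j$th multiplier $t$. It remains to let $t$ tend to zero with $\nu$. □

We call a vertex $\mu$ of $\Lambda$ *attained* if $S(\mu)$ is a pattern and $(S(\mu),\mu)$ is attained.

PROPOSITION 4. *If $I$ is an attained pattern with $\operatorname{rank}A_I<n$, then $\Lambda_I$ is a nonempty polytope, and each of its vertices is an attained vertex of $\Lambda$.*

PROOF. By Lemma 3(1), all points of $\Lambda_I$ are attained with pattern $I$, so $\Lambda_I$ is bounded. Let $\mu$ be a vertex. The rows of $A$ indexed by $E(I)\cup\operatorname{supp}\mu$ are then independent.

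Apply Lemma 3(2) as often as possible. This yields an attained pair $(J,\mu)$ with $\mu$ positive on $J^+$. If an index was removed, then $|J|<|I|\le n$. If not, then $I=E(I)\cup\operatorname{supp}\mu$ and $|J|=\operatorname{rank}A_I<n$. In both cases Lemma 3(3) shows that $\mu$ is positive on $J\setminus E$. Hence $\mu\in\Lambda$ and $J=S(\mu)$. Since $A_J$ has independent rows, $\mu$ is a vertex of $\Lambda$. □

THEOREM 5. *A persistent minimizer which is not a sharp vertex is strongly stationary, and $\Lambda$ has an attained vertex.*

PROOF. Otherwise, by Proposition 4, $A_I$ is a nonsingular square matrix for every attained pattern $I$. Such patterns exist by (2), so $\operatorname{rank}A=n$. Moreover, the origin is an isolated zero of each of these maps $\bar G_I$. It follows from (2) that $z(\bar f+\eta^\top z,\bar G)=0$ for all small vectors $\eta$. Taking for $\eta$ the $2n$ signed coordinate vectors of a fixed small length, we see that the origin is sharp. It is thus a sharp vertex. □

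This gives one answer to the question of Scheel and Scholtes: except at sharp vertices, SMFCQ can be replaced by persistence. The two hypotheses are not comparable, and persistence is compatible with nonunique multipliers.

**3. Reduction to the relaxed program.** We denote by (K) the conjunction of three conditions.

(K1) The set $\Lambda$ is nonempty and bounded.

(K2) Every $\lambda\in\Lambda$ has a positive entry in every row $R_k$.

(K3) For every $\lambda\in\Lambda$, the matrix $W(\lambda)$ is positive definite on $\ker A_{S(\lambda)}$.

By Gauvin (1977), (K1) means that the origin is a Karush-Kuhn-Tucker (KKT) point of RNLP$(\bar P)$ at which this nonlinear program satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ). Conditions (K1) and (K3) are those of Kojima (1980).

Under (K1) it suffices to check (K2) and (K3) at the vertices of $\Lambda$. Indeed, $W$ is affine, and every $\lambda\in\Lambda$ is a convex combination of vertices $\mu$ with $S(\mu)\subset S(\lambda)$.

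Apart from its last assertion, the following lemma is Kojima's. We include the short proof.

LEMMA 6. *Suppose* (K) *holds. There is a closed ball $B$ around the origin such that, for $P$ close to $\bar P$,* RNLP$(P)$ *has exactly one KKT point in $B$. This point is its unique minimizer on $B$, depends continuously on $P$, and is feasible for $P$.*

PROOF. By MFCQ, the multipliers of KKT points near the origin are close to $\Lambda$ if $P$ is close to $\bar P$. By (K2) and complementary slackness, such points are feasible for $P$.

Suppose that $P^\nu\to\bar P$ and that RNLP$(P^\nu)$ has distinct KKT points $x,y\to0$. Let $\delta=\|y-x\|$. We may assume that $(y-x)/\delta\to d$ and that the multipliers $\lambda^\nu,\mu^\nu$ converge to $\lambda,\mu\in\Lambda$. Expanding each Lagrangian at its KKT point and adding gives

$$-(\lambda^\nu)^\top G(y)-(\mu^\nu)^\top G(x)=\delta^2d^\top W\big(\tfrac12(\lambda+\mu)\big)d+o(\delta^2).$$

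All products $\lambda_i^\nu G_i(y)$ and $\mu_i^\nu G_i(x)$ are nonnegative, and hence are $O(\delta^2)$. Thus $(Ad)_i=0$ for $i\in S(\lambda)\cup S(\mu)$, while the quadratic form is nonpositive. This contradicts (K3).

By (K3), the origin is the unique minimizer of RNLP$(\bar P)$ on a small ball $B$. Under MFCQ, feasible points persist under perturbation (Robinson 1976). The minimizers of RNLP$(P)$ on $B$ therefore exist and tend to zero as $P\to\bar P$, so they are KKT points. Uniqueness and the persistence of feasible points give continuity. □

THEOREM 7. *If the origin is not a sharp vertex, then the following statements are equivalent.*

(1) *The origin is a persistent minimizer.*

(2) *The origin is a stable minimizer.*

(3) *Condition* (K) *holds.*

*The implications* (3) ⇒ (2) ⇒ (1) *hold at sharp vertices as well. Under* (K), *every $P$ close to $\bar P$ has the same minimizer as* RNLP$(P)$ *on a fixed ball.*

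PROOF. Lemma 6 gives (3) ⇒ (2) and the last statement, and (2) ⇒ (1) is immediate. Assume (1). By Theorem 5, $\Lambda$ has an attained vertex.

There is a vector $d\ne0$ with $Ad\in D$ and $c^\top d\le0$. If $\operatorname{rank}A<n$, take $d\in\ker A$. Otherwise the origin is not sharp, and we take a limit direction of feasible points violating the growth inequality. For $\lambda\in\Lambda$ we have

$$0\ge c^\top d=\sum_i\lambda_i(Ad)_i,$$

and all terms are nonnegative. Hence

$$A_{S(\lambda)}d=0,\qquad\text{and so}\qquad\operatorname{rank}A_{S(\lambda)}<n,\qquad\text{for all }\lambda\in\Lambda. \tag{3}$$

Let $\lambda$ be an attained vertex, and consider an edge of $\Lambda$, possibly unbounded, which starts at $\lambda$. Put $T=S(\mu)$ for a relative interior point $\mu$ of this edge. The edge consists of the points of $\Lambda$ supported in $T$, and its dimension is $|T|-\operatorname{rank}A_T=1$. By (3), $|T|\le n$.

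We can therefore add the indices of $T\setminus S(\lambda)$ one at a time by Lemma 3(3), and $T$ is attained. By Proposition 4, $\Lambda_T$ is a polytope contained in $\Lambda$, so it coincides with the edge. Thus the edge is bounded and both its endpoints are attained.

The graph of a pointed polyhedron is connected, and an unbounded pointed polyhedron has an unbounded edge. Consequently $\Lambda$ is a polytope all of whose vertices are attained. This proves (K1). It also proves (K2), since $S(\lambda)$ is a pattern for each vertex $\lambda$.

Finally, $A_{S(\lambda)}$ has independent rows at a vertex $\lambda$. Along an attaining sequence, the kernels of the active Jacobians therefore converge to $\ker A_{S(\lambda)}$. Passing to the limit in Lemma 2(1) gives (K3). □

Condition (K2) is thus the exact substitute for ULSC in this setting. For a single multiplier it is mentioned by Scheel and Scholtes (2000), who observe that it cannot replace ULSC in their result on B-stationary points. A partial form of ULSC is also used by Nurkanović (2026) in the analysis of SQP methods under LICQ.

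COROLLARY 8. *Let $w$ be an additional real variable. The origin is a persistent minimizer of $\min\bar f(z)+w^2$ s.t. $\bar G(z)\in D$, with perturbations depending on $(z,w)$, if and only if* (K) *holds for $\bar P$.*

PROOF. The enlarged program has the same condition (K), and its active gradients do not span $\mathbb R^{n+1}$. □

EXAMPLE 9. Consider

$$\min\ z_1+2z_2+z_3^2\quad\text{s.t.}\quad\min\{z_1,z_2\}=0,\quad z_1+z_2\ge0 .$$

Here $\Lambda=\{(1-t,2-t,t)\mid0\le t\le1\}$, and (K) holds. The origin is therefore a stable minimizer, although it violates MFCQ in the sense of Scheel and Scholtes. If the inequality is changed to $z_1+z_2\ge b$ with $b>0$, then both $(b,0,0)$ and $(0,b,0)$ are nondegenerate local minimizers. No result that asserts local uniqueness of stationary points can apply to this program.

**4. Stability in the general case.** We now admit sharp vertices. For $s\in\mathbb R^N$ let $v(s)$ and $X(s)$ be the value and the solution set of the linearized program

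$$\min\ c^\top d\quad\text{s.t.}\quad s+Ad\in D. \tag{4}$$

Note that $X(ts)=tX(s)$ for $t>0$ and that $X(s+Ad)=X(s)-d$. The link between (4) and the nonlinear program is an exact penalty property, which turns out to be a consequence of stability.

LEMMA 10. *Let the origin be a stable minimizer with ball $B$. There are $\pi,\rho>0$ such that*

$$f(z(P))\le f(x)+\pi\operatorname{dist}(G(x),D) \tag{5}$$

*for all $P=(f,G)$ close to $\bar P$ and all $x\in B$ with $\operatorname{dist}(G(x),D)\le\rho$.*

PROOF. Choose $M$ with $|f|<M$ on $B$ for all $P$ near $\bar P$. There is $\varepsilon>0$ such that, for all these $P$ and all unit vectors $y$, the programs

$$(f,\,G+ty),\quad |t|\le3\varepsilon M,\qquad\text{and}\qquad(f,\,G+\varepsilon(f-\tau)y),\quad|\tau|\le2M,$$

lie in $\mathcal U$. Their optimal values on $B$, denoted by $\omega(t)$ and $\varphi(\tau)$, are continuous.

The function $r\mapsto r-\omega(\varepsilon(r-\tau))$ is negative at $-M$ and positive at $M$. Let $r_0$ be its least root in between. A feasible point $x$ of the second program satisfies $f(x)\ge\omega(\varepsilon(f(x)-\tau))$, so $f(x)\ge r_0$. The minimizer of the first program for $t=\varepsilon(r_0-\tau)$ has value $r_0$, and is therefore feasible for the second. Hence $\varphi(\tau)=r_0$.

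The continuous function $t(\tau)=\varepsilon(\varphi(\tau)-\tau)$ thus satisfies

$$\omega(t(\tau))-t(\tau)/\varepsilon=\tau .$$

In particular it is injective. Since $t(-2M)>\varepsilon M$ and $t(2M)<-\varepsilon M$, it is decreasing, and so is its inverse $\omega(t)-t/\varepsilon$ on $[-\varepsilon M,\varepsilon M]$. Applying this to $y$ and $-y$ gives $|\omega(t)-\omega(0)|\le|t|/\varepsilon$ on this interval.

Any $x\in B$ is feasible for $(f,G+ty)$ with $t=\operatorname{dist}(G(x),D)$ and a suitable $y$. So (5) holds with $\pi=1/\varepsilon$ and $\rho=\varepsilon M$. □

THEOREM 11. *The origin is a stable minimizer of $\bar P$ if and only if the following two conditions hold.*

(L1) *The set $X(s)$ is nonempty and convex for every $s$, and $X$ is lower semicontinuous.*

(L2) *If $X(s)$ has more than one point, $d\in X(s)$, and $I$ is the pattern of $s+Ad$, then $\bar P_I$ satisfies* (K).

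PROOF. *Necessity.* By (5), $c^\top d\ge0$ whenever $Ad\in D$. Hence $0\in X(0)$. We distinguish two cases.

*Case 1: $X(0)$ contains some $d\ne0$.* If the origin were sharp, it would remain the minimizer for the objective $\bar f-\eta d^\top z$ with small $\eta>0$. Inequality (5) at $x=td$ would then give $c^\top d\ge\eta\|d\|^2$, which is false. Theorem 7 therefore yields (K).

By (K1) and duality, the linear relaxation of (4) is solvable for every $s$. By (K2) and complementary slackness, its solutions are feasible for (4). So $X(s)$ is the solution set of a linear program with right-hand side $s$. Such sets depend Lipschitz continuously on $s$ (Mangasarian and Shiau 1987), which proves (L1).

If $I$ is the pattern of a solution, then $\Lambda_I$ contains a dual solution, which lies in $\Lambda$. Suppose $\Lambda_I$ also contained a point outside $\Lambda$. The segment between the two would leave $\Lambda$ at a multiplier which vanishes at an index of $E(I)\setminus E$, and hence on an entire row. This contradicts (K2). Thus $\Lambda_I\subset\Lambda$, and (L2) follows from (K).

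*Case 2: $X(0)=\{0\}$.* There is a constant $C$ such that

$$\|z(\bar f+\eta^\top z,\ \bar G+ts)\|\le Ct \tag{6}$$

for $\|s\|\le1$ and all small $\eta$ and $t>0$. Otherwise there would be minimizers $x\to0$ with $\eta\to0$ and $t/\|x\|\to0$. By (5), applied at the origin, their values are at most $\bar f(0)+\pi t$. A limit of $x/\|x\|$ would then be a nonzero element of $X(0)$.

Consider the closed cone

$$D_0=\{s\in D\mid s_I=0\text{ for some attained pattern }I\}.$$

We claim that

$$z(\bar f,\bar G+s)=0\qquad\text{for all small }s\in D_0. \tag{7}$$

Indeed, let $s_I=0$ and let $P^\nu$ attain $I$. Add constants to the functions with indices $j\notin I$ so as to move their values at $z(P^\nu)$ linearly to $s_j$. By Lemma 1 the branch does not move, and $\nu\to\infty$ gives (7).

Applying (5) and (7) to $ts$ and letting $t\to0$, we obtain $0\in X(s)$ for $s\in D_0$. Hence

$$s+Ad\in D_0\quad\Longrightarrow\quad d\in X(s). \tag{8}$$

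The next step adapts the fixed point argument used for Chebyshev sets; cf. Borwein (2007). Fix $d^*\in\mathbb R^n$ and a small $\kappa>0$ depending only on $d^*$. For $\|s\|\le1$ and small $t>0$, the map

$$u\mapsto t^{-1}z\big(\bar f+\kappa(u-d^*)^\top z,\ \bar G+ts\big)$$

takes the ball $\|u\|\le C$ into itself by (6). It has a fixed point by Brouwer's theorem. Let $u(s)$ be a limit point of these fixed points as $t\to0$. By (2) and (5), $s+Au(s)\in D_0$ and

$$\big(c+\kappa(u(s)-d^*)\big)^\top(u(s)-d)\le\pi\operatorname{dist}(s+Ad,D)\qquad\text{for all }d. \tag{9}$$

By (8), $u(s)\in X(s)$, so $X(s)$ is nonempty.

If $d^*\in\operatorname{conv}X(s)$, then averaging (9) over points of $X(s)$ gives $\kappa\|u(s)-d^*\|^2\le0$. Thus $X(s)$ is convex, and (8) is an equivalence.

Now let $d^*\in X(s)$ with $\|s\|<1$, and let $s^\nu\to s$. Every limit point $u$ of $u(s^\nu)$ is feasible for (4), so $c^\top u\ge c^\top d^*$. Taking $d=d^*$ in (9) for $s^\nu$ and passing to the limit, we find $u=d^*$. By homogeneity, (L1) follows.

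Finally, let $s,d,I$ be as in (L2), and put $s'=s+Ad\in D_0$. By (7), the origin is a stable minimizer of $(\bar f,\bar G+ts')$ for small $t>0$. The functions outside $I$ are inactive there, so the origin is a stable minimizer of $\bar P_I$. If $d'\ne d$ is another point of the convex set $X(s)$, then $d'-d$ is a nonzero solution of the homogeneous linearization of $\bar P_I$. Case 1 shows that $\bar P_I$ satisfies (K).

*Sufficiency.* By (L1) and homogeneity, $0\in X(0)$. If $X(0)\ne\{0\}$, then (L2) gives (K), and Lemma 6 applies. Assume therefore that $X(0)=\{0\}$. The origin is then the unique minimizer of $\bar P$ on a small ball $B$.

The function $v$ is finite and is the minimum of the value functions of finitely many linear programs, so it is lower semicontinuous. By (L1) it is also upper semicontinuous. Hence it is continuous and piecewise linear, and the graph of $X$ is a finite union of polyhedral cones.

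A lower semicontinuous multifunction on $\mathbb R^N$ with nonempty values and such a graph is Lipschitz continuous in the Hausdorff metric (Robinson 1981; Dontchev and Rockafellar 2009, §3D). Let $\ell$ be a Lipschitz constant of $X$, and put $D_1=\{s\mid0\in X(s)\}$. Hoffman's (1952) bound, applied on each linear piece of $v$ in $D$, gives $\gamma>0$ with

$$v(s)\le-\gamma\operatorname{dist}(s,D_1),\qquad s\in D. \tag{10}$$

Let $P$ be close to $\bar P$ and $x_0$ close to zero, so that $\nabla f$ and $\nabla G$ are within a small $\varepsilon$ of $c$ and $A$ in the region considered. Put $r_k=\operatorname{dist}(G(x_k),D_1)$, and define

$$x_{k+1}=x_k+d_k,\qquad d_k\in X(G(x_k)),\quad\|d_k\|\le\ell r_k .$$

Since $G(x_k)+Ad_k\in D_1$, we have $r_{k+1}\le\varepsilon\ell r_k$. The iterates therefore converge to a point $x'$ with

$$G(x')\in D_1,\qquad\|x'-x_0\|\le2\ell r_0,\qquad f(x')\le f(x_0)+v(G(x_0))+O(\varepsilon)r_0. \tag{11}$$

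Starting at $x_0=0$, we see that $P$ has minimizers on $B$, and that they tend to zero as $P\to\bar P$. By (10) and (11), each minimizer $x$ satisfies $G(x)\in D_1$. Starting at $x$, we obtain feasible points close to $x$ for all programs close to $P$. Continuity will therefore follow from uniqueness.

Suppose that $P^\nu=(f,G)\to\bar P$ has distinct minimizers $x,y$. Put $\delta=\|y-x\|$, $s=G(x)$ and $s'=G(y)$. After passing to a subsequence, $(y-x)/\delta\to e$, and there are an index set $I$ and a number $\beta>0$ with

$$s_i+s_i'=o(\delta)\quad(i\in I),\qquad s_i+s_i'\ge\beta\delta\quad(i\notin I).$$

In particular $A_Ie=0$. Also $c^\top e=0$, since $f(x)=f(y)$.

We have $0\in X(s')$ and $s'=s+A(y-x)+o(\delta)$. By Lipschitz continuity, $X(s)$ contains a vector $\Delta=y-x+o(\delta)$. It also contains $0$ and is convex. Hence

$$\sigma:=s+\tfrac12A\Delta=\tfrac12(s+s')+o(\delta)\in D_1 .$$

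For large $\nu$, the zeros of $\sigma$ lie in $I$. They are also zeros of $s$, because $s$ and $s+A\Delta$ are nonnegative. Thus $I$ is a pattern and $s$ vanishes on $E(I)$. By symmetry, so does $s'$. Both $x$ and $y$ are therefore feasible for RNLP$(P^\nu_I)$.

We may assume that all vectors $\sigma/\delta$ lie in one polyhedron $Q\subset D_1$ on which the entries outside $I$ are at least $\beta/4$. The projection of $Q$ onto the coordinates in $I$ is closed, so $Q$ contains a point $\sigma^*$ with pattern exactly $I$. The set $X(\sigma^*)$ contains all small multiples of $e$. By (L2), $\bar P_I$ satisfies (K).

Let $\mathcal F$ be the feasible set of RNLP$(P_I^\nu)$ within the ball of Lemma 6. Put $w=(x+y)/2$, and let $u$ minimize $f(z)+\|z-w\|^2/(2\delta)$ on $\mathcal F$. Since $G_I(w)=o(\delta)$, the error bound under MFCQ (Robinson 1976) provides a point of $\mathcal F$ within $o(\delta)$ of $w$. Hence

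$$f(u)+\|u-w\|^2/(2\delta)\le f(w)+o(\delta),$$

and in particular $u\to0$. On the other hand, for a fixed $\lambda\in\Lambda_I$,

$$f(u)-f(w)=\lambda^\top(G(u)-G(w))+o(\|u-w\|)\ge-o(\delta)-o(\|u-w\|).$$

Together these inequalities give $\eta:=(u-w)/\delta\to0$.

Now $u$ is a KKT point of the relaxed program with objective $f+\eta^\top z$. By Lemma 6, it is the unique minimizer of this objective on $\mathcal F$, and it is feasible for $P_I^\nu$. For $i\notin I$ we have $G_i(u)\ge\beta\delta/2-o(\delta)>0$, so $u$ is feasible for $P^\nu$. Comparing $u$ with $x$ and $y$ and averaging, we obtain

$$f(u)<f(x)+\eta^\top(w-u)\le f(x).$$

This contradicts the optimality of $x$. □

Condition (L1) involves only first derivatives, and (L2) concerns finitely many patterns. The exceptions to Theorem 5 among stable minimizers have a particularly simple description.

COROLLARY 12. *If the origin is not strongly stationary, then it is a stable minimizer if and only if* (4) *has a unique solution for every $s$ and this solution is continuous in $s$.*

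PROOF. Sufficiency follows from Theorem 11. For necessity, note that Case 2 of its proof applies, so (8) is an equivalence. By Proposition 4, $A_I$ is nonsingular for every attained $I$. Hence the convex set $X(s)$ is finite, and thus a single point. Continuity follows from (L1). □

EXAMPLE 13. (1) Scheel and Scholtes (2000, Example 3) show that the origin solves

$$\min\ z_1+z_2-z_3\quad\text{s.t.}\quad\min\{z_1,z_2\}=0,\quad 4z_1-z_3\ge0,\quad4z_2-z_3\ge0$$

without being strongly stationary. After a translation, (4) amounts to minimizing $p+q-\min\{4p+b_1,\,4q+b_2\}$ subject to $\min\{p,q\}=0$. The unique solution is

$$p=\tfrac14\max\{b_2-b_1,0\},\qquad q=\tfrac14\max\{b_1-b_2,0\}.$$

The origin is therefore stable, and sharp vertices must indeed be excluded from Theorems 5 and 7.

If $w^2$ is added to the objective, the origin is no longer even persistent, by Corollary 8. Yet the enlarged program is separable, so its minimizer is still unique and continuous under small changes of the right-hand sides and of the linear objective term. Perturbations of the constraint gradients are thus essential for our results.

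(2) Let $\bar f=0$, with constraints $\min\{z_k,(Mz)_k\}=0$, $k=1,\dots,n$. If $\bar P_I$ satisfies (K), then $I=E(I)$ because $0\in\Lambda_I$, and $A_I$ is nonsingular by (K1). A solution of (4) with this pattern is isolated. By Theorem 11, the origin is stable exactly when $X$ is single valued and continuous, that is, when $M$ is a P-matrix (Cottle et al. 1992). Recognizing P-matrices is co-NP-complete (Coxson 1994), so a substantially simpler test at sharp vertices is not to be expected.

**5. Conclusion.** We have characterized the minimizers of an MPCC that are stable under all small $C^2$ perturbations, without assuming a constraint qualification. Away from sharp vertices, even a continuous branch of local minimizers exists only when the relaxed program solves the perturbed MPCC. The sensitivity theory of nonlinear programming then applies directly. At sharp vertices we have characterized stability, but not the weaker property of persistence. Restricted perturbation classes, such as those which preserve the structure of a bilevel program, may admit further stable minimizers and are not covered by the necessity results.
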